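# Pairs of contexts identify the read-out geometry of a language model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Next-token probabilities determine the read-out subspace of a softmax model. Picozzi recently made this quantitative: the best predictive risk available to a candidate subspace is at least a constant times its squared distance from the target subspace. That proof inverts the softmax near the target and needs a second argument for distant candidates. Here the full theorem is obtained by averaging one elementary inequality over pairs of contexts. Taking a difference between two contexts removes every fitted parameter, so near and distant candidates need not be distinguished. The shorter proof also gives a stronger statement. It allows any context distribution, removes the smallest context weight and the rank from the constant, and improves the dependence on the smallest target probability $p_*$ from $p_*^2$ to $p_*/\log^2(1/p_*)$. For Hellinger risk the new constant is asymptotically optimal.

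---

A softmax read-out confines a language model's log-probabilities, up to normalisation, to an affine subspace. The direction of this subspace does not depend on hidden coordinates and can be extracted from model outputs [1,2]. Separately trained models never predict identically, however. Comparing their read-outs therefore requires a bound that turns small predictive error into small subspace error.

For exactly equal predictions, linear identifiability is well established, and its proofs cancel unwanted terms by subtracting log-probabilities [3–5]. Approximate agreement is more delicate, because small Kullback–Leibler (KL) divergence can coexist with dissimilar representations [6]. A lower bound on the probabilities restores control. Hellinger error bounds the error in bounded logits in one-bit matrix completion [7]. When two softmax models both have probabilities at least $\tau<1/3$, their squared logit distance is at most $4\tau^{-1}\log^2\tau$ times their KL divergence, and a weaker bound holds when only one model has such a floor [8].

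Picozzi's global identification theorem [9] places a floor on the target alone, lets the candidate optimise its intercept and context coordinates freely, and covers both KL and Hellinger risk. It is the central identification result of that paper (its Eq. (2) and Supplementary Note 3), and we know of no other proof. Here we prove it by applying the differencing idea of exact identifiability to approximate fits.

## Results

### Predictive risk identifies the subspace for any context distribution

Let $T$ be the rank-$r$ target subspace, $S$ a candidate subspace and $\Delta(S,T)$ their chordal separation. Let $\mathcal K_D(S)$ be the infimum of the risk over models with read-out $S$, measured in KL divergence or squared Hellinger distance (Methods). Write $p_*$ for the target's probability floor and $m_z$ for the smallest variance of its context coordinates in any unit direction. For finitely many contexts, each of weight at least $w_*$, the theorem of ref. [9] states that

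$$
\mathcal K_D(S)\ \ge\ \min\left\{\frac{p_*^2m_z}{64},\ \frac{w_*p_*}{4r}\right\}\Delta(S,T)^2,
\tag{1}
$$

and that the risk vanishes exactly when $T\subset S$. We prove the same zero set and, for every context distribution,

$$
\mathcal K_D(S)\ \ge\ \frac{p_*m_z}{\{4+\log(1/p_*)\}^2}\,\Delta(S,T)^2 .
\tag{2}
$$

The constant in Eq. (2) always exceeds the first entry of the minimum in Eq. (1), so the second entry is unnecessary (Supplementary Note 1).

### Comparing two contexts removes the near/far dichotomy

Hellinger distance is bounded, whereas a candidate's logit error is not. No inequality can therefore make the first at least proportional to the second for all candidates. The original proof handles this with a dichotomy. Near candidates inherit a probability floor, which makes the inverse softmax Lipschitz. A candidate that is far at even one context pays a fixed penalty, and this branch introduces $w_*$, $r$ and finite support.

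Instead, take two contexts $x,y$ and let $s$ be the distance from the difference of their target logits to $S$. This number involves no fitted parameter, and it is at most $\log(1/p_*)$. Any candidate must err by at least $s/2$ at one of the two contexts. Inspecting a single token there shows that its Hellinger errors satisfy

$$
h_x^2+h_y^2\ \ge\ \frac{p_*\,s^2}{\{4+\log(1/p_*)\}^2}.
\tag{3}
$$

The average of Eq. (3) over independent contexts gives Eq. (2).

### The dependence on the probability floor is sharp

For Hellinger risk, the best universal coefficient of $m_z\Delta^2$ is asymptotic to $p_*/\log^2(1/p_*)$ as $p_*\to0$. Equation (2) thus has the correct order and the correct leading constant. Two contexts and three tokens suffice to show this (Supplementary Note 2).

## Discussion

The proof keeps three ingredients of ref. [9]: log-probability coordinates, the covariance floor and the comparison of KL with Hellinger distance. It dispenses with the inverse-softmax lemma, the probability floor for near candidates and the whole far branch. Their place is taken by a triangle inequality and $e^u\ge1+u$.

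The tools are classical. Measuring logit distance by the spread of log-ratios is a weighted form of Aitchison's geometry [10], and log-ratios between two contexts also enter the distance of ref. [6]. The observation that one fit cannot be close to two separated targets is the usual first step of two-point lower bounds [11]. The scale $p_*/\log^2(1/p_*)$ already appears in the two-sided KL bound of ref. [8]. The contribution here is to combine these tools so that only the target has to be bounded.

The constant remains small when the target has very rare tokens, and the sharpness example shows that a worst-case Hellinger bound cannot avoid this. No optimality is claimed for KL risk. The local curvature expansion and the experiments of ref. [9] are separate results and are not used.

## Methods

**Coordinates.** The setting is that of ref. [9]. A strictly positive law $\rho$ on $V$ tokens defines

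$$
\mathcal H_\rho=\Big\{\theta\in\mathbb R^V:\sum_i\sqrt{\rho_i}\,\theta_i=0\Big\},
\qquad
p_\theta(i)\propto\exp\big(\theta_i/\sqrt{\rho_i}\big).
$$

Unmarked norms are Euclidean, and $P_W$ denotes orthogonal projection onto $W$.

**Target.** The random context $X$ may have any distribution, and all functions of it are taken to be measurable. The target laws are $\pi_x=p_{\theta_x}$, where

$$
\theta_x=\beta+Uz_x\in\mathcal H_\rho,\qquad U^\top U=I_r,\qquad \mathbb E z_X=0,\qquad \Sigma_z=\operatorname{Cov}(z_X)\succ0 .
$$

Set $T=\operatorname{col}(U)$ and $m_z=\lambda_{\min}(\Sigma_z)$.

**Risk and separation.** With $h(p,q)=\|\sqrt p-\sqrt q\|$ and $D\in\{\mathrm{KL},h^2\}$, a subspace $S\subset\mathcal H_\rho$ has profiled risk and separation

$$
\mathcal K_D(S)=\inf_{b\in\mathcal H_\rho}\ \inf_{f:\,f(x)\in S}\ \mathbb E\,D\big(\pi_X,p_{b+f(X)}\big),
\qquad
\Delta(S,T)=\|P_{S^\perp}P_T\|_{\mathrm F}=\|P_{S^\perp}U\|_{\mathrm F}.
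$$

Thus $\Delta(S,T)=0$ exactly when $T\subset S$. The standard comparison $\mathrm{KL}\ge h^2$ follows from $\log t\le t-1$:

$$
\mathrm{KL}(p,q)=-2\sum_ip_i\log\sqrt{q_i/p_i}\ \ge\ 2-2\sum_i\sqrt{p_iq_i}=h^2(p,q).
$$

## Supplementary Information

**Organisation.** Note 1 contains the complete proof of the identification theorem, followed by its recovery corollary. Note 2 proves sharpness and is not needed for Note 1.

### 1. Global identification from pairs of contexts

This note proves Eq. (2), and with it Eq. (1), from the definitions in Methods.

**Proof map.** A logit distance is at most the largest absolute log-probability ratio. Applied to two target laws, this fact bounds $s$. Applied to a target and a candidate, it finds a mispredicted token and gives Eq. (3). Averaging completes the proof.

**Theorem 1 (global identification).** *Suppose $\pi_x(i)\ge p_*>0$ for all $x$ and $i$, and put $L=\log(1/p_*)$. For $D\in\{\mathrm{KL},h^2\}$ and every subspace $S\subset\mathcal H_\rho$,*

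$$
\mathcal K_D(S)\ge c\,\Delta(S,T)^2,
\qquad
c=\frac{p_*m_z}{(4+L)^2}\ \ge\ \frac{p_*^{3/2}m_z}{16}\ >\ \frac{p_*^2m_z}{64}.
$$

*The subspaces of zero profiled risk are precisely those containing $T$. In particular, $T$ is the only one of dimension $r$.*

*Proof.* For $\theta,\eta\in\mathcal H_\rho$, the vector $\log(p_\theta/p_\eta)$ differs by a constant from $\big((\theta_i-\eta_i)/\sqrt{\rho_i}\big)_i$, which has $\rho$-mean zero. Hence

$$
\|\theta-\eta\|=\sqrt{\operatorname{Var}_\rho\log(p_\theta/p_\eta)}\ \le\ \max_i\left|\log\frac{p_\theta(i)}{p_\eta(i)}\right| .
\tag{4}
$$

Take any candidate $\eta_x=b+f(x)$ with $f(x)\in S$, and write $h_x=h(\pi_x,p_{\eta_x})$. For two contexts let $s=\|P_{S^\perp}(\theta_x-\theta_y)\|$. Equation (4) gives $s\le L$, and $\eta_x-\eta_y\in S$ gives

$$
s\le\|\theta_x-\eta_x\|+\|\theta_y-\eta_y\| .
$$

Name the contexts so that the first term is at least $s/2$. By Eq. (4), some token has $p_{\eta_x}(i)=e^{t}\pi_x(i)$ with $|t|\ge s/2$. Keeping only this token and using $e^{s/4}\ge1+s/4$,

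$$
h_x\ \ge\ \sqrt{p_*}\,\big|e^{t/2}-1\big|\ \ge\ \sqrt{p_*}\,\big(1-e^{-s/4}\big)\ \ge\ \frac{\sqrt{p_*}\,s}{4+s}\ \ge\ \frac{\sqrt{p_*}\,s}{4+L}.
$$

So $h_x^2+h_y^2\ge p_*s^2/(4+L)^2$ for every pair, which is Eq. (3). If $Y$ is an independent copy of $X$, then $z_X-z_Y$ has second-moment matrix $2\Sigma_z\succeq2m_zI$. Averaging therefore gives

$$
2\,\mathbb E h_X^2\ \ge\ \frac{p_*}{(4+L)^2}\,\mathbb E\big\|P_{S^\perp}U(z_X-z_Y)\big\|^2\ \ge\ 2c\,\Delta(S,T)^2 .
$$

The candidate was arbitrary and $\mathrm{KL}\ge h^2$, so the bound holds for both risks. The comparison of constants follows from $4+L\le4e^{L/4}=4p_*^{-1/4}$.

Zero risk now forces $T\subset S$. Conversely, when $T\subset S$ the target is itself a candidate, and its risk is zero. ∎

The next deduction is Picozzi's [9], with the constant of Theorem 1 substituted.

**Corollary 2 (recovery from an approximate fit).** *Under the hypotheses of Theorem 1, let a language law $q_x$ satisfy $\mathbb E\,h^2(q_X,\pi_X)\le\zeta$. If a candidate with read-out $S$ satisfies $\mathbb E\,\mathrm{KL}(q_X,p_{b+f(X)})\le\varepsilon$, then*

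$$
\Delta(S,T)\le\frac{4+L}{\sqrt{p_*m_z}}\,\big(\sqrt\zeta+\sqrt\varepsilon\big).
$$

*Proof.* Root-mean-square Hellinger distance obeys the triangle inequality. Passing through $q$ gives

$$
\sqrt c\,\Delta(S,T)\le\big\{\mathbb E\,h^2(\pi_X,p_{b+f(X)})\big\}^{1/2}\le\sqrt\zeta+\sqrt\varepsilon. \qquad ∎
$$

### 2. Optimality of the Hellinger constant

This note establishes the sharpness claim in Results. The example rotates the read-out through nearly a right angle by suppressing one rare token at one context.

**Proposition 3 (sharp dependence on the floor).** *For $0<p<1/3$, let $\kappa(p)$ be the largest number such that $\mathcal K_{h^2}(S)\ge\kappa(p)\,m_z\Delta(S,T)^2$ in every instance of Theorem 1 with $p_*=p$. Then*

$$
\frac{p}{\{4+\log(1/p)\}^2}\ \le\ \kappa(p)\ \le\ \frac{2\big(1-\sqrt{1-p}\big)}{\log^2\{(1-2p)/p\}} .
$$

*Consequently $\kappa(p)\sim p/\log^2(1/p)$ as $p\to0$.*

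*Proof.* The lower bound is Theorem 1. For the upper bound, fix $0<a<1$ and give two contexts $0,1$ the weights $1-a,a$. Take

$$
\rho=\Big(\frac{1-a}2,\frac{1-a}2,a\Big),\qquad \pi_0=(1-2p,\,p,\,p),\qquad \pi_1=(p,\,1-2p,\,p).
$$

With $\ell=\log\{(1-2p)/p\}$, the vector $\log(\pi_0/\pi_1)=(\ell,-\ell,0)$ has $\rho$-mean zero. Hence $\theta_0-\theta_1=\ell\sqrt{(1-a)/2}\,(1,-1,0)$. This vector spans $T$, and

$$
m_z=a(1-a)\|\theta_0-\theta_1\|^2=a(1-a)^2\ell^2 .
$$

The vector $v=\big(\sqrt{a/2},\sqrt{a/2},-\sqrt{1-a}\big)$ lies in $\mathcal H_\rho$ and is orthogonal to $T$. The choice $\eta_0=\theta_0$, $\eta_1=\theta_1+tv$ is a candidate for the line $S_t$ spanned by $\eta_1-\eta_0$, with intercept $\theta_0$. It is exact at context $0$. As $t\to\infty$,

$$
\Delta(S_t,T)\to1,\qquad
p_{\eta_1}\to\frac{(p,\,1-2p,\,0)}{1-p},\qquad
h^2(\pi_1,p_{\eta_1})\to2\big(1-\sqrt{1-p}\big).
$$

Since $\mathcal K_{h^2}(S_t)\le a\,h^2(\pi_1,p_{\eta_1})$, it follows that $\kappa(p)(1-a)^2\ell^2\le2\big(1-\sqrt{1-p}\big)$. Letting $a\to0$ proves the upper bound. Both bounds are asymptotic to $p/\log^2(1/p)$. ∎
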